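# Random Direct Insertion: The Large-Grid Minimax Corrector for Frozen Lipschitz Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen surrogate that runs on its own forecasts must be kept on track by a limited number of sensors. We determine the best worst-case mean-square accuracy attainable in this loop. We assume a Lipschitz surrogate with a prescribed gain $\ell$ at each site, and model and sensor errors of bounded energy. The horizon is fixed and the number of sites tends to infinity. The corrector knows the surrogate, has unlimited computation, and may place each sensor after seeing all earlier readings. The limiting minimax error obeys an explicit scalar recursion and is attained by overwriting the forecast at random sites. It stays bounded as the horizon grows exactly when the sensor fraction exceeds the spatial average of $(1-\ell^{-2})_+$, provided some gain exceeds one. For constant gain, assuming one-way functions, the same threshold governs polynomial-size correctors that place each step's sensors together, even for pointwise bounded fields. Below it, there are almost exact ReLU surrogates on which these correctors do essentially no better than filling unread sites with zero, although exhaustive search recovers the trajectory.

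## 1 Introduction

Output correction improves a frozen PDE surrogate without retraining it. BROC (Anonymous, 2027) fits a spatially shared residual map to delayed measurements. Its experiments show gains at 1% coverage, further gains from moving the probes, and a benefit from feeding corrected fields back into the surrogate. These findings suggest a closed loop in which sparse readings are the only source of new information. BROC does not analyze that loop. Its certificate takes the base forecast as given, and its autoregressive test switches the sensors off.

We ask how many sensors the loop needs, where they should go, and how much an elaborate corrector can gain over a simple one. Placement appears to matter greatly. For the surrogate $f(u)=Lu$, probing a random fraction $\rho$ of the sites gives unbounded mean-square error when $(1-\rho)L^2>1$. Sweeping through the sites in order gives bounded error at every $\rho>0$. One might expect a well-chosen schedule to remove the threshold for every surrogate.

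We show that nonlinearity can cancel the entire advantage. In a single step, a Lipschitz map can take the uncertainty that the sensors missed and move it to locations about which they have learned almost nothing. It can do so with arbitrarily little loss of energy, and against all sensing rules at once.

The paper makes three contributions:

- We find the exact large-grid minimax error at every fixed horizon, for sparse, delayed, noisy, and adaptively placed sensors (Theorem 1). This gives a sharp coverage threshold and an optimal allocation of probes.
- For constant gain, assuming one-way functions, we show that the threshold also limits efficient correction of bounded fields over polynomial horizons, with sensors placed one step at a time (Theorem 2).
- For smoothing surrogates on a torus, we show that the classical interpolation node count has the optimal order for uniform mean-square stability, even when sensors move adaptively (Corollary 2).

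All lower bounds concern the worst surrogate in a class. They make no claim about a particular physical equation.

## 2 Related Work

**Assimilation and sensor placement.** Hayden et al. (2011) analyze direct insertion, and Azouani et al. (2014) analyze nudging with sufficiently fine interpolants. Sanz-Alonso & Waniorek (2024) and Li & Sanz-Alonso (2026) prove long-time accuracy with learned surrogates under squeezing or resolution conditions. Moving and randomized observations are treated by Biswas et al. (2022) and Abedini et al. (2025). Numerical studies show large benefits from targeting (Lorenz & Emanuel, 1998; Law et al., 2016). These works give sufficient conditions or empirical comparisons.

Converses are known for other observation models. The value $1-L^{-2}$ appears in Kalman filtering with randomly lost packets (Sinopoli et al., 2004), where the observer cannot choose the schedule. Data-rate theorems constrain bits rather than sites (Nair & Evans, 2004). Our one-step allocation is the one familiar from randomized approximation of diagonal operators (Novak, 1992), and our upper bound is elementary. The contribution is the matching lower bound over many steps against arbitrary adaptive sensing, for which we know no precedent.

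**Coding and computation.** The hiding argument uses random binning, as in the wiretap channel of Ozarow & Wyner (1984). Extracting and re-expanding a key is the pattern of leakage-resilient cryptography (Dziembowski & Pietrzak, 2008). Our extractor follows Trevisan & Vadhan (2000). Gupta et al. (2024) derive hardness of posterior sampling from one-way functions.

The additional difficulty here is to respect an exact Lipschitz constant. Our projection formula is related to the constructive extensions of Bauschke & Wang (2010) and Azagra et al. (2021). We make it efficient by an optimality argument similar to the covering lemma of Jeronimo et al. (2023). The shifted grids in our network construction adapt a device of Daskalakis et al. (2009).

## 3 Closed-Loop Output Correction

### 3.1 Surrogates and measurements

A field is a vector in $\mathbb R^N$, with $\langle u,v\rangle=N^{-1}\sum_xu(x)v(x)$ and the associated norm. Fix a positive nonincreasing step function $\ell$ on $(0,1]$, with finitely many steps and maximum $L$. Put $\ell_x=\ell(x/N)$ and $D=\operatorname{diag}(\ell_x)$. A *surrogate* is any map $f:\mathbb R^N\to\mathbb R^N$ satisfying

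$$\|D^{-1}(f(u)-f(v))\|\le\|u-v\|. \tag{1}$$

For $\ell\equiv L$, these are the $L$-Lipschitz maps. A nonconstant profile allows both amplified and damped coordinates.

The initial state $u_0=0$ is known. Later states and measurements satisfy

$$\|D^{-1}(u_t-f(u_{t-1}))\|\le\delta_t,\qquad y_t=u_t+\nu_t,\qquad\|\nu_t\|\le\sigma_t. \tag{2}$$

The sequences $u_t,\nu_t$ are fixed before the corrector makes its random choices.

A *corrector* knows $f$ and all parameters. At step $t$ it reads at most $m_t=\lfloor\rho_tN\rfloor$ entries of $y_t$. Each location may depend on every earlier reading, including those of the same step. The minimax error at time $T$ is

$$\mathcal R_N(T)=\sup_f\ \inf_{\text{corrector}}\ \sup_{u,\nu}\ \big(\mathbb E\|\widehat u_T-u_T\|^2\big)^{1/2}. \tag{3}$$

### 3.2 Random direct insertion

For $\rho_t\in[0,1)$, let $\theta_t\in(0,L]$ be the unique solution of

$$\int_0^1\left(1-\frac{\theta_t^2}{\ell(\xi)^2}\right)_+d\xi=\rho_t. \tag{4}$$

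Starting from $e_0=0$, define

$$a_t=e_{t-1}+\delta_t,\qquad e_t^2=\theta_t^2a_t^2+\left(1-\frac{\theta_t^2}{L^2}\right)\min\{\sigma_t,La_t\}^2. \tag{5}$$

On a finite grid, choose $\theta_{t,N}\in(0,L]$ so that the probabilities $\pi_{t,x}=(1-\theta_{t,N}^2/\ell_x^2)_+$ sum to $m_t$. Let $a_{t,N},e_{t,N}$ follow Equation 5 with $\theta_{t,N}$ in place of $\theta_t$.

*Random direct insertion* starts at $\widehat u_0=0$. At each step it draws a fresh set of $m_t$ sites with inclusion probabilities $\pi_{t,x}$, for example by systematic sampling. It computes $f(\widehat u_{t-1})$ and overwrites the sampled entries with their readings. If $\sigma_t\ge La_{t,N}$, it leaves the forecast unchanged.

## 4 Guarantees

**Theorem 1 (exact error).** *Fix $T$, the profile $\ell$, and parameters $\rho_t\in[0,1)$, $\sigma_t\ge0$, $\delta_t\ge0$, with $\delta_1>0$. Then*

$$\lim_{N\to\infty}\mathcal R_N(T)=e_T.$$

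*Random direct insertion attains this limit.*

Thus targeting, memory, and unlimited computation do not improve even the constant in the worst-case error.

**Corollary 1 (coverage threshold).** *Let $L>1$, and let $\rho$, $\sigma$, and $\delta>0$ be constant in time. Then $\sup_T\lim_N\mathcal R_N(T)<\infty$ if and only if*

$$\rho>\rho_\star:=\int_0^1\big(1-\ell(\xi)^{-2}\big)_+\,d\xi. \tag{6}$$

The hard fields in Theorem 1 become more concentrated at each step, and the construction needs $N$ at least exponential in $T$. The next result removes both features for efficient correctors.

A *polynomial-size corrector* is a randomized Boolean circuit of size polynomial in $N$. It may depend arbitrarily on the surrogate and on the law of the trajectory, so offline training is unrestricted. In Theorem 2, it chooses each step's sites together, using all readings from earlier steps.

**Theorem 2 (bounded fields).** *Assume that there are one-way functions secure against polynomial-size circuits. Fix $\rho\in(0,1)$ and $L$ with $(1-\rho)L^2>1$, an integer $k\ge1$, and $\varepsilon>0$. There are constants $b,C>0$ with the following property.*

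*For infinitely many $N$, there are an $L$-Lipschitz ReLU network $F$ with polynomially many units and a random trajectory $u_0=0,u_1,\dots,u_{N^k}\in[0,1]^N$ such that*

$$\|u_t-F(u_{t-1})\|\le N^{-k}\quad\text{for all }t,\qquad \|u_t\|=b\quad\text{for }t\ge C\log N.$$

*With noiseless readings:*

*(a) Every polynomial-size corrector using at most $\rho N$ sensors per step satisfies, for all sufficiently large such $N$,*

$$\mathbb E\|\widehat u_t-u_t\|^2\ge(1-\rho-\varepsilon)b^2\qquad(C\log N\le t\le N^k).$$

*(b) With independent random probes of any fixed positive density, exhaustive search recovers the whole trajectory with probability $1-o(1)$.*

Discarding the surrogate, probing at random, and filling unread sites with zero gives squared error $(1-\rho+o(1))b^2$. Part (a) says that efficient correction gains essentially nothing over this. Conversely, when $(1-\rho)L^2<1$, the finite-grid bound in Appendix A.3 keeps direct insertion within a constant multiple of the model error at all times, for large $N$. The computational threshold is therefore $1-L^{-2}$.

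Both proofs use sparse unit fields whose pairwise overlaps are at most $\beta$, slightly above $\rho$. Such a family can be large enough that the sensors leave part of its index secret. It is also separated enough that an $L$-Lipschitz map can send each member to an arbitrary nonnegative field of norm $L\sqrt{1-\beta}$. We let the secret select the next field. Appendix A gives the details.

## 5 Deployment Regimes

### 5.1 Sparse sensing

With noiseless sensors and $\theta<1$, the limiting error increases to $\theta\delta/(1-\theta)$. For constant gain, $\theta=L\sqrt{1-\rho}$. A guarantee uniform in grid size and time at 1% coverage therefore requires $L<0.99^{-1/2}\approx1.005$.

Write $\ell_x=e^{\lambda_x\Delta}$, where $\Delta$ is the time between measurements. The critical sensor count is asymptotically

$$\sum_x\big(1-e^{-2\lambda_x\Delta}\big)_+.$$

As $\Delta\to\infty$, this tends to the number of amplified coordinates. As $\Delta\to0$, the number of readings per unit time tends to $2\sum_x(\lambda_x)_+$. The formula thus interpolates between a dimension count and an entropy rate.

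### 5.2 Delayed observations

Suppose the readings from the last $d$ steps have not matured at time $T$. This amounts to setting $\rho_t=0$ for $t>T-d$. A delayed corrector is a special case of the correctors in Theorem 1, and random insertion needs no feedback to place its sensors. For constant $\delta$ and $T\ge d$, the exact limiting error is

$$L^de_{T-d}+\delta(L+L^2+\dots+L^d).$$

### 5.3 Point sensors on a continuous domain

On the unit torus $\mathbb T^d$, fix an integer $j>d/2$. For $\Lambda\ge1$ and $\delta>0$, consider surrogates and trajectories with $u_0=0$ and

$$\|f(u)-f(v)\|_{H^j}\le\Lambda\|u-v\|_{L^2},\qquad\|u_t-f(u_{t-1})\|_{H^j}\le\Lambda\delta.$$

Sensors return exact point values.

**Corollary 2.** *There are constants $c,C>0$, depending only on $d,j$, such that $C\Lambda^{d/j}$ fixed sensors keep the $L^2$ error at most $\delta$ at all times. Conversely, for each fixed $T$ and all sufficiently large $\Lambda$, the minimax root-mean-square error with at most $c\Lambda^{d/j}$ adaptively placed sensors per step is at least $2^{T/2-1}\delta$.*

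## 6 Discussion

These results are compatible with the gains reported for BROC. They show that a closed-loop guarantee at low coverage, uniform in grid size and time, needs more than a small one-step error and a Lipschitz bound. Some further structure is required. BROC's shared residual relation is one candidate.

The hard surrogates are nonlocal and deliberately constructed. The theorems do not determine the coverage needed for Navier–Stokes or for a typical trained network. The exact formula also uses squared error and a gain that is diagonal in the sensor coordinates. Corollary 2 treats a nondiagonal case, but only up to constants.

## 7 Conclusion

For Lipschitz surrogates on large grids, the minimax mean-square error at a fixed horizon is that of random direct insertion. The critical coverage is the average of $(1-\ell^{-2})_+$, however the sensors are placed. Under the hypotheses of Theorem 2, the constant-gain threshold also limits efficient correctors on bounded trajectories that the readings determine completely.

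## AI use statement

This paper, including its proofs, was written by an AI system.

## A Theoretical Details

### A.1 Notation and cited results

Distances between laws are total variation distances. *Efficient* means computable by circuits of size polynomial in $N$ and the input length. A label is *hidden* from some data if their joint law is within $o(1)$ of a product law under which the label is uniform.

If $U'$ is a conditionally independent copy of $U$ given the data, every estimate based on those data satisfies

$$\mathbb E\|\widehat u-U\|^2\ge\tfrac12\mathbb E\|U-U'\|^2. \tag{7}$$

We use five published results.

1. **Extension** (Kirszbraun, 1934). A 1-Lipschitz map from a subset of a Euclidean space into a Euclidean space has a 1-Lipschitz extension to the whole space.
2. **List decoding** (Guruswami & Rudra, 2008). For $0<R<1$ and $\eta>0$, there are codes of infinitely many lengths $n$ and rate at least $R$ over a fixed alphabet of size $q$, with polynomial-time encoding. All messages whose codewords agree with a given word in at least $(R+\eta)n$ places can be listed in polynomial time. The standard list-decoding capacity bound forces $q\to\infty$ as $\eta\to0$.
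3. **Limited independence** (Bellare & Rompel, 1994). If $r\ge4$ is even and $Y$ is a sum of $r$-wise independent $[0,1]$ variables with $\mathbb EY=\mu$, then $\Pr(|Y-\mu|\ge A)\le8((r\mu+r^2)/A^2)^{r/2}$.
4. **Ellipsoid method** (Grötschel et al., 1988). Consider a rational polyhedron whose inequalities have polynomial bit length. A polynomial-time separation routine gives polynomial-time linear optimization. Given an interior ball, it also gives Euclidean projection to any polynomial number of bits.
5. **Pseudorandomness** (Håstad et al., 1999). Under the assumption of Theorem 2, an efficient generator stretches $\lambda$ random bits to any fixed polynomial length. Polynomial-size circuits distinguish its output from uniform with advantage $\lambda^{-\omega(1)}$.

For Theorem 2, split $N=nM$ sites into $n$ blocks of size $M$. The *block field* of a word in $\mathbb Z_M^n$ has one spike of height $\sqrt M$ in each block, at the position given by the word. Block fields have norm one. Their inner product is the fraction of positions where the words agree.

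### A.2 Supporting results

**Lemma 1.** *Suppose finitely many fields have radii $r(u)\ge0$ with $\|u-u'\|^2\ge r(u)^2+r(u')^2$ for $u\ne u'$. Every assignment of nonnegative fields $f(u)$ with $\|D^{-1}f(u)\|\le r(u)$ extends to a surrogate.*

**Lemma 2.** *Fix $0<r<\beta<1$. There is $\gamma>0$ such that the following holds as $N'\to\infty$. Let $(N')^{1/4}\le n\le(N')^{1/2}$. Take a set of at most $(N')^{\gamma n}$ labels, and a collection containing a $1-o(1)$ fraction of the $n$-subsets of $N'$ sites. This collection contains a family $\mathcal X$ with a labeling $s$ such that:*

*(i) distinct members share at most $\beta n$ sites;*

*(ii) for uniform $X\in\mathcal X$, the label $s(X)$ is hidden from every deterministic adaptive rule that reads at most $rN'$ entries of $\mathbf 1_X$, uniformly over such rules.*

**Lemma 3.** *Fix $0<\rho<\beta<1$ and $k\ge1$. There is a power of four $M>1/\beta$ such that, for infinitely many $n$ and with $\lambda=\lceil\sqrt n\rceil$, some set $\mathcal C$ of block fields and some efficient map $h:\mathcal C\to\{0,1\}^\lambda$ satisfy:*

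*(i) $\langle c,c'\rangle\le\beta$ for distinct $c,c'\in\mathcal C$;*

*(ii) given a block field $z$, all $c\in\mathcal C$ with $\langle z,c\rangle\ge\beta$ can be listed efficiently;*

*(iii) an efficient sampler takes values in $\mathcal C$ and is within $N^{-k-1}$ of uniform;*

*(iv) for every $|S|\le\rho N$ and uniform $c$, replacing $h(c)$ by an independent uniform key changes the law of $(c|_S,h(c))$ by $O(N^{-k-1})$.*

**Lemma 4.** *Take $\mathcal C$ from Lemma 3, with $\sqrt\beta$ and $\sqrt{1-\beta}$ rational. For every efficient $s:\mathcal C\to\mathcal C$, there is a 1-Lipschitz map $\varphi:\mathbb R^N\to\mathbb R^N$, efficiently computable to any polynomial number of bits, such that*

$$\varphi(ac)=a\sqrt{1-\beta}\,s(c)\qquad(a\ge0,\ c\in\mathcal C).$$

**Lemma 5.** *Let $f:\mathbb R^N\to[0,1]^N$ be $L'$-Lipschitz and efficiently computable to any polynomial number of bits. For fixed $L>L'$ and $k$, some $L$-Lipschitz ReLU network with polynomially many units is within $N^{-k}/2$ of $f$ on $[0,1]^N$.*

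### A.3 Accuracy of direct insertion

*Proof of the upper bound in Theorem 1.* We show by induction that $\mathbb E\|\widehat u_t-u_t\|^2\le e_{t,N}^2$ for every $t$. Put $g=f(\widehat u_{t-1})-u_t$. Equations 1 and 2 and Minkowski's inequality give $\mathbb E\|D^{-1}g\|^2\le a_{t,N}^2$.

The new sites are independent of $g$. Also $1-\pi_{t,x}\le\theta_{t,N}^2/\ell_x^2$ and $\pi_{t,x}\le1-\theta_{t,N}^2/L^2$. If the readings are inserted, then

$$\mathbb E\|\widehat u_t-u_t\|^2=\frac1N\sum_x\Big[(1-\pi_{t,x})\mathbb Eg(x)^2+\pi_{t,x}\nu_t(x)^2\Big]\le\theta_{t,N}^2a_{t,N}^2+\Big(1-\frac{\theta_{t,N}^2}{L^2}\Big)\sigma_t^2.$$

Otherwise the squared error is at most $L^2a_{t,N}^2$. In both cases the bound equals $e_{t,N}^2$. Finally, $\theta_{t,N}\to\theta_t$, so $e_{T,N}\to e_T$. ∎

### A.4 Lower bound against adaptive sensing

*Proof of Lemma 1.* Nonnegative fields have nonnegative inner products. Hence

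$$\|D^{-1}f(u)-D^{-1}f(u')\|^2\le r(u)^2+r(u')^2\le\|u-u'\|^2.$$

Extend $D^{-1}f$ by Kirszbraun's theorem. ∎

*Proof of Lemma 2.* Choose $r<r'<R<\beta$. Set $\gamma=(R-r')/8$ and $Q=N'/n\ge\sqrt{N'}$. Draw $K=\lceil Q^{Rn}\rceil$ independent uniform $n$-subsets, each with an independent uniform label.

A *pattern* prescribes at most $rN'$ entries of an indicator vector. Call it *light* if it prescribes $j\le r'n$ ones. A uniform subset contains those $j$ sites with probability at least $((1-r')/Q)^j$. Each remaining point then avoids the prescribed zeros with conditional probability at least $1-rN'/(N'-n)\ge1-r'$. A light pattern therefore has probability at least $(1-r')^nQ^{-r'n}$.

There are at most $Q^{(R-r')n/4}$ labels. For each light pattern and each label, the expected number of draws matching both is at least

$$(1-r')^nQ^{3(R-r')n/4}\ge2^n.$$

By Chernoff's bound, the count falls below $1-1/n$ times its mean with probability at most $\exp(-2^n/(2n^2))$. There are at most $3^{N'}$ patterns. With probability $1-o(1)$, no count falls below this level.

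Fix such a draw and any deterministic adaptive rule. Its transcripts are patterns that partition the $n$-subsets. For a uniform $n$-subset, exchangeability shows that the number of ones found is dominated by a hypergeometric variable with mean at most $rn$ and variance at most $n$. Light transcripts therefore have total probability $1-O(1/n)$.

Now choose one of the $K$ draws uniformly. On light transcripts, the law of its transcript and label dominates $1-1/n$ times the product of the preceding transcript law and the uniform label law. These laws are thus within $O(1/n)$.

Finally, delete every draw that lies outside the prescribed collection or shares more than $\beta n$ sites with another draw. Two independent draws have such an overlap with probability at most $2^nQ^{-\beta n}$. The expected deleted fraction is at most $o(1)+K2^nQ^{-\beta n}=o(1)$. By Markov's inequality, some outcome satisfies all the count bounds and loses only an $o(1)$ fraction. Deletion changes every transcript law by $o(1)$. ∎

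*Proof of the lower bound in Theorem 1.* Let $\mu_t$ be the length of $\{\ell\ge\theta_t\}$, and let $w_t$ be the mean of $\ell^{-2}$ on that set. Equation 4 reads

$$1-\rho_t/\mu_t=\theta_t^2w_t. \tag{8}$$

Fix $\varepsilon>0$ small enough that every $\beta_t=\rho_t/\mu_t+2\varepsilon$ is below one. Let $B$ consist of the first $\lfloor N^{3/4}\rfloor$ sites, which have gain $L$ for large $N$. Put $A_t=\{x:\ell_x\ge\theta_t\}\setminus B$.

**Codes.** Set $n_t=\lfloor\gamma_0^t\sqrt N\rfloor$ for a small constant $\gamma_0$. Working backward from $T$, apply Lemma 2 on $A_t$, with $r=\rho_t/\mu_t+\varepsilon$ and $\beta=\beta_t$. This gives families $\mathcal X_t$ of $n_t$-subsets. Use $N$ arbitrary labels at level $T$, and use $\mathcal X_{t+1}$ as the label set at each earlier level. For small $\gamma_0$, the size conditions hold because $|\mathcal X_{t+1}|\le N^{n_{t+1}}$.

By Chebyshev's inequality, we may require the mean of $\ell_x^{-2}$ on each member of $\mathcal X_t$ to be at most $w_t+\varepsilon$. Let $v_X$ be the unit field proportional to $\mathbf 1_X$. Distinct fields at level $t$ have inner product at most $\beta_t$. Fields at levels $t<t'$ have inner product at most $\sqrt{n_{t'}/n_t}\le\varepsilon$, again by the choice of $\gamma_0$.

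Also assign to each $X$, across all levels, a nonnegative unit field $z_X$ supported on $B$, with pairwise inner products at most $\varepsilon$. To obtain these, consider subsets of $B$ of size $n_B=\lfloor\zeta|B|\rfloor$, where $\zeta^\varepsilon\le1/4$. At most a $2^{-n_B}$ fraction overlap a given subset in more than $\varepsilon n_B$ sites. Greedy selection supplies $2^{n_B}$ subsets, which exceeds $\sum_t|\mathcal X_t|\le TN^{\sqrt N}$.

**States.** Starting from $\tilde e_0=0$, define

$$\tilde a_t=\tilde e_{t-1}+\delta_t,\qquad q_t=\min\{\sigma_t,L\tilde a_t\},\qquad p_t^2=\frac{\tilde a_t^2-q_t^2/L^2}{w_t+\varepsilon},$$

$$\tilde e_t^2=(1-\beta_t)p_t^2+(1-\varepsilon)q_t^2.$$

Both $\tilde a_t$ and $\tilde e_t$ are positive for $t\ge1$. By Equation 8, $\tilde e_T\to e_T$ as $\varepsilon\to0$.

For $X\in\mathcal X_t$, put $U(X)=p_tv_X+q_tz_X$. The supports $A_t$ are disjoint from $B$. Therefore, for distinct $X\in\mathcal X_t$ and $X'\in\mathcal X_{t'}$,

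$$\|D^{-1}U(X)\|\le\tilde a_t,\qquad\|U(X)\|\ge\tilde e_t,\qquad\|U(X)-U(X')\|^2\ge\tilde e_t^2+\tilde e_{t'}^2. \tag{9}$$

**Surrogate.** Give the zero field radius zero and each level-$t$ state radius $\tilde e_t$. Lemma 1 provides a single time-independent surrogate with

$$f(0)=0,\qquad f(U(X))=\frac{\tilde e_t}{\tilde a_{t+1}}U(s(X))\quad(X\in\mathcal X_t,\ t<T).$$

Draw $X_1$ uniformly and set $X_{t+1}=s(X_t)$. Take $u_t=U(X_t)$ and $\nu_t=-q_tz_{X_t}$. The model error equals $(\delta_t/\tilde a_t)u_t$, so Equation 2 holds. The measured field is $y_t=p_tv_{X_t}$.

**Risk.** Condition on the corrector's random seed. Each reading reveals at most one entry of $\mathbf 1_{X_t}$, and $m_t\le(\rho_t/\mu_t+\varepsilon)|A_t|$ for large $N$.

Suppose $X_t$ is hidden from the readings before step $t$. At a cost of $o(1)$, replace it by an independent uniform member of $\mathcal X_t$. Conditional on the past, the corrector uses a deterministic rule. Lemma 2 then shows that $s(X_t)$ is hidden from all readings through step $t$. By induction, $s(X_T)$ is hidden from the entire record.

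Let $X'$ be a conditionally independent copy of $X_T$ given that record. Since $s(X')$ is a randomized guess of the label,

$$\Pr(X'=X_T)\le1/N+o(1).$$

Equations 7 and 9 give $\mathbb E\|\widehat u_T-u_T\|^2\ge(1-o(1))\tilde e_T^2$, uniformly over correctors. Let $N\to\infty$, and then $\varepsilon\to0$. ∎

### A.5 Efficient codes and Lipschitz extension

*Proof of Lemma 3.* Choose $\rho<\rho'<R<\beta$. Take a Guruswami–Rudra code of rate at least $R$, decodable from agreement $\beta$. Take its gap small enough that $q>1/\beta$ and $(R-\rho')\log_2q>3$. Embed the alphabet in $\mathbb Z_M$, where $M\in[q,4q]$ is a power of four.

**Shifts.** Choose $J\in[N^{k+2},2N^{k+2}]$ to be a power of two, and draw $J$ independent uniform shifts in $\mathbb Z_M^n$. With high probability, distinct shifts agree in fewer than $\beta n$ places.

Fix a word and a set $|S|\le\rho N$. By Hoeffding's inequality, a shifted word has more than $\rho'n$ spikes in $S$ with probability $e^{-\Omega(n)}$. The probability that at least $N$ shifts do so is at most $(Je^{-\Omega(n)})^N$. There are at most $4^N$ pairs of a word and a set. We can therefore fix shifts for which this happens for no pair.

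**Separation.** Trying every shift list-decodes the shifted code, with a polynomial list bound $H$. Reserve $\lceil\log_2(HN^{k+1})\rceil$ message bits as a tag. Set the tag to a pairwise independent hash of the remaining bits $v$. The resulting words are indexed by $v$ and a shift.

Call an index *bad* if its word agrees with that of another index in at least $\beta n$ places. The other index must have a different $v$. Conditional on the tag of $v$, there are at most $H$ candidates, and each has the required tag with probability at most $1/(HN^{k+1})$. Fix a hash for which the bad fraction is at most $N^{-k-1}$.

Let $\mathcal C$ contain the block fields of the remaining indices. Badness can be tested by list decoding, so (i) and (ii) hold. For (iii), draw a uniform index and replace a bad one by a fixed good one. Note that $\log_2|\mathcal C|\ge Rn\log_2q-O(\log n)$.

**Key.** For each $S$, group the members of $\mathcal C$ by their restrictions to $S$. Classes showing more than $\rho'n$ spikes have total mass $O(N^{-k-1})$. There are at most $2^nM^{\rho'n}$ other classes. By the choice of $q$, those with fewer than $2^{2\lambda}$ members have total mass $e^{-\Omega(n)}$.

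Choose $h$ from a $4N$-wise independent family, using polynomials over a binary field. In a class of size at least $2^{2\lambda}$, each key has expected count $\mu\ge2^\lambda$. The Bellare–Rompel bound shows that its count deviates by more than $\mu N^{-k-1}$ with probability at most

$$8\big(8N^{2k+3}2^{-\lambda}\big)^{2N}.$$

Over all $S$, there are at most $3^N$ classes. A union bound over classes and keys gives one $h$ satisfying (iv). ∎

*Proof of Lemma 4.* Put $\alpha=\sqrt{1-\beta}$ and $\eta=\sqrt\beta$. Let $\mathcal D$ be the convex hull of all block fields, a product of simplices. Define

$$\mathcal K=\{z\in\mathcal D:\langle z,c\rangle\le\beta\text{ for all }c\in\mathcal C\}.$$

The constant field $M^{-1/2}$ belongs to $\mathcal K$. Let $\mathcal P$ be the cone of triples $(x,y,\tau)\in\mathbb R^N\times\mathbb R^N\times\mathbb R$ satisfying

$$y\le0,\qquad\langle x,z\rangle+\eta\tau\le0\quad(z\in\mathcal K),\qquad\langle x,c\rangle+\alpha\langle y,s(c)\rangle+\eta\tau\le0\quad(c\in\mathcal C). \tag{10}$$

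Define $\varphi(u)=-y$, where $(x,y,\tau)$ is the orthogonal projection of $(2u,0,0)$ onto $\mathcal P$.

**Lipschitz constant.** Projections onto closed convex sets are firmly nonexpansive. For two inputs,

$$\|\Delta x\|^2+\|\Delta y\|^2+(\Delta\tau)^2\le2\langle\Delta u,\Delta x\rangle\le\|\Delta u\|^2+\|\Delta x\|^2.$$

Thus $\|\Delta y\|\le\|\Delta u\|$.

**Values on the code.** The point $P=(c,-\alpha s(c),-\eta)$ satisfies Equation 10 by Lemma 3(i), the definition of $\mathcal K$, and nonnegativity of block fields. The constraint indexed by $c$ is tight, since $1-\alpha^2-\eta^2=0$. Its outward normal is $(c,\alpha s(c),\eta)=(2c,0,0)-P$. Hence $P$ is the projection and $\varphi(c)=\alpha s(c)$. Positive homogeneity gives the value at $ac$.

**Computation.** Every rational $z\in\mathcal D$ is a computable convex combination of at most $N$ block fields. To find one, apply inverse distribution functions in all blocks with a common uniform threshold. If $\langle z,c\rangle\ge\beta$, one of these block fields has inner product at least $\beta$ with $c$. Lemma 3(ii) therefore lists all such $c$. This gives separation, and hence linear optimization, over $\mathcal K$.

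To separate $(x,y,\tau)$ from $\mathcal P$, first check $y\le0$. Then compute a maximizer $z_*$ of $\langle x,\cdot\rangle$ on $\mathcal K$ and check its constraint. If both checks pass, any violated codeword constraint satisfies

$$\langle x,c\rangle>-\eta\tau\ge\langle x,z_*\rangle.$$

We claim that then $\langle z_*,c\rangle=\beta$. Otherwise, a small move from $z_*$ toward $c$ preserves the constraint of $\mathcal K$ indexed by $c$. It preserves all the others because $\langle c,c'\rangle\le\beta$. This move increases the objective, a contradiction.

Every violated constraint thus appears in the list obtained by decoding $z_*$. Checking that list gives efficient separation for $\mathcal P$. The cone contains a ball of inverse-polynomial radius about $(0,-\mathbf 1,-1)$, so the ellipsoid method computes the projection. ∎

### A.6 Realization by a network

*Proof of Lemma 5.* Precompose $f$, and each network below, with clipping to $[0,1]^N$. We first build an accurate network with polynomially bounded derivatives, and then reduce its Lipschitz constant by averaging.

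**Approximation.** Take an inverse-polynomial mesh $\kappa$, and put $\omega=\kappa/(2N+2)$. For $0\le i\le N$, let

$$d_i(u)=\min_x\operatorname{dist}\big(u(x),\ \kappa\mathbb Z+2i\omega\big).$$

Each coordinate is at distance less than $\omega$ from at most one of these grids. Hence $d_i(u)\ge\omega$ for some $i$.

A polynomial-size network computes $d_i$. Where $d_i\ge\omega/2$, ramp functions also compute the index of the grid cell exactly. ReLU units simulate Boolean gates on exact bits, so a network can evaluate $f$ at a corner of that cell. Clip the output to $[0,1]^N$ and call it $V_i$. Where $d_i>\omega/2$, it is locally constant and within $\xi=(L'\sqrt N+1)\kappa$ of $f$ in each coordinate.

Define, coordinatewise,

$$G=\min_i\big[V_i+(4/\omega)(\omega-d_i)_+\big].$$

Some term is at most one, and every term with $d_i\le\omega/2$ is at least two. Only terms with $d_i>\omega/2$ can attain the minimum. Thus $G$ is within $\xi$ of $f$ in each coordinate, and its partial derivatives are bounded by $4/\omega$.

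**Averaging.** Let $Z$ have independent $\mathcal N(0,\tau^2)$ entries. Gaussian integration by parts, applied to $G-f$, gives

$$\|\mathbb E\nabla G(u+Z)\|_{\rm op}\le L'+\xi\sqrt N/\tau.$$

Choose inverse-polynomial $\tau$, and then $\kappa$, so that $\xi+4L'\tau\le N^{-k}/2$ and $\xi\sqrt N/\tau\le(L-L')/2$. For independent copies $Z_i$, set $F(u)=J^{-1}\sum_{i=1}^JG(u+Z_i)$.

Suppose $G$ has $W$ units. As $u$ varies, its $J$ translates have at most $(J+1)^{NW}$ joint activation patterns. Indeed, process the units in order. On a region with fixed earlier activations, the copies of the next unit introduce $J$ halfspaces, which generate at most $(J+1)^N$ patterns.

Define $\nabla G$ everywhere from the activation pattern, clipping its entries to $[-4/\omega,4/\omega]$. This agrees with the Jacobian almost everywhere. Symmetrization and the finite-class maximal inequality bound the expected supremum over $u$ of each entry of

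$$J^{-1}\sum_i\nabla G(u+Z_i)-\mathbb E\nabla G(u+Z)$$

in absolute value by $O\big(\omega^{-1}\sqrt{NW\log(J+1)/J}\big)$.

For a sufficiently large polynomial $J$, the operator norm of this difference is uniformly at most $(L-L')/2$ with probability at least $3/4$. Also $J^{-1}\sum_i\|Z_i\|\le4\tau$ with probability at least $3/4$. Fix shifts satisfying both events. Then $F$ is $L$-Lipschitz and $\|F-f\|\le\xi+4L'\tau$. ∎

### A.7 Computational threshold

*Proof of Theorem 2.* Choose $\beta\in(\rho,\rho+\varepsilon)$ and rational $L'<L$ so that $g=L'\sqrt{1-\beta}>1$. Rational points are dense on the circle, so we may take $\sqrt\beta$ and $\sqrt{1-\beta}$ rational.

Take $\mathcal C$, $h$, and the sampler from Lemma 3. Let $\Gamma$ apply a pseudorandom generator to a $\lambda$-bit key and feed its output to the sampler. Put $s=\Gamma\circ h$, and let $f$ be $L'\varphi$ clipped to $[0,1]^N$, with $\varphi$ from Lemma 4. Let $F$ be the network from Lemma 5.

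Let $c_1$ be $\Gamma$ of a uniform key, and set

$$c_{t+1}=s(c_t),\qquad b=M^{-1/2},\qquad u_t=\min\{b,\ g^{t-1}N^{-k}/2\}\,c_t.$$

Then $u_t\in[0,1]^N$, $f(0)=0$, and $u_{t+1}=f(u_t)$ for $t\ge1$. The assertions about model error and amplitude follow.

**(a)** Fix a target time $t$ with $\|u_t\|=b$. Clip the estimate to $[0,1]^N$. This cannot increase its loss and bounds the loss by one. In hybrid $j$, for $1\le j\le t$, draw $c_1,\dots,c_j$ independently and uniformly from $\mathcal C$, and generate later codewords by $s$.

For $j<t$, the loss in hybrid $j$ depends on $c_j$ only through its readings and $h(c_j)$. The sites read at step $j$ are independent of $c_j$. We reach hybrid $j+1$ by three replacements:

1. Replace $h(c_j)$ by a fresh key, at cost $O(N^{-k-1})$, by Lemma 3(iv).
2. Replace the generator output by uniform bits, at cost $N^{-\omega(1)}$. This is valid because the rest of the experiment is a polynomial-size computation.
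3. Replace the sampler output by a uniform codeword, at cost $N^{-k-1}$.

The last two replacements also take the real experiment to hybrid 1. Security against circuits makes these bounds uniform in $j$ and $t$. Since $t\le N^k$, the real expected loss differs from that of hybrid $t$ by $o(1)$.

In hybrid $t$, the codeword $c_t$ is uniform and independent of the past. By Lemma 3(iv), a conditionally independent copy given the readings equals $c_t$ with probability at most $2^{-\lambda}+o(1)$. Equation 7 and Lemma 3(i) bound the loss below by $(1-\beta-o(1))b^2$. This proves (a).

**(b)** Every $c_t$ lies in the image of $\Gamma$, which has at most $2^\lambda$ members. Distinct members differ at no fewer than $(1-\beta)n$ sites. With independent probes of density $\rho_0>0$, a wrong member fits the readings at some step with probability at most

$$N^k2^\lambda(1-\rho_0)^{(1-\beta)n}=o(1).$$

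The amplitudes are known, so enumerating the keys recovers the trajectory. ∎

### A.8 Coverage and node counts

*Proof of Corollary 1.* Equation 5 gives

$$\theta(e_{t-1}+\delta)\le e_t\le\theta(e_{t-1}+\delta)+\sigma.$$

The sequence is bounded exactly when $\theta<1$. The left side of Equation 4 is strictly decreasing in $\theta\in(0,L]$, so this is equivalent to $\rho>\rho_\star$. ∎

*Proof of Corollary 2.* Trigonometric interpolation $I_m$ on a uniform grid of $m$ nodes satisfies $\|v-I_mv\|_{L^2}\le C_1m^{-j/d}\|v\|_{H^j}$. Choose $m=O(\Lambda^{d/j})$ with $C_1\Lambda m^{-j/d}\le1/2$, and add the interpolated residual to each forecast. The errors obey $E_t\le(E_{t-1}+\delta)/2$ with $E_0=0$. Hence $E_t\le\delta$.

For the converse, divide the torus into $N=n^d$ cubes. Place a rescaled copy of a fixed smooth bump inside each cube, with one coefficient per cube. This defines a linear isometry $\iota:\mathbb R^N\to L^2$ with $\|\iota u\|_{H^j}\le C_2n^j\|u\|$. Take the largest $n$ with $2C_2n^j\le\Lambda$, so that $N\asymp\Lambda^{d/j}$.

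Apply Theorem 1 with $\ell\equiv2$, $\rho=1/2$, and $\sigma=0$. Each grid surrogate $f$ and trajectory $u_t$ gives an admissible surrogate $\iota f\iota^*$ and trajectory $\iota u_t$. A point reading reveals at most one grid coordinate, and $\|\widehat u-\iota u\|_{L^2}\ge\|\iota^*\widehat u-u\|$. With at most $N/2$ sensors, the minimax error is therefore at least $\mathcal R_N(T)$. Here $\theta=\sqrt2$, so $\mathcal R_N(T)\to e_T\ge2^{T/2}\delta$. ∎
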